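# On the ratio of codimension to population size: ill-conditioned optimisation with many useless variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a rotated sphere whose set of optima has codimension $m$, comparison-based algorithms with a small population reach precision $\epsilon$ at a cost independent of the dimension $d$. We determine how far this extends to ellipsoids of unrestricted conditioning. We consider unconstrained, noise-free optimisation by rotation-invariant algorithms which store $\mu$ vectors and any number of rotation-invariant scalars. For fixed $m$ and $\mu\ge7$, and for $\epsilon$ small enough, the optimal worst-case number of comparisons is
$$\Big(\log(1/\epsilon)\cdot\min\{d,\ \log(1/\epsilon)^{m/\mu}\}\Big)^{\Theta(1)},$$
with universal constants in the exponent. The main lower bound also holds with exact fitness values. Without useless variables, seven vectors suffice for a cost polynomial in $m$ and $\log(1/\epsilon)$. Adding enough useless variables, or merely requiring invariance w.r.t. their addition, raises the cost to $\log(1/\epsilon)^{\Theta(1+m/\mu)}$.

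## 1 Introduction

Consider the ellipsoid $f(x)=\sum_{i\le m}\lambda_i(x_i-x_i^*)^2$ on $\mathbb R^d$, with $m$ much smaller than $d$. The last $d-m$ variables are useless. For equal weights $\lambda_i$, Berthier and Teytaud [1] bounded the number of comparisons in terms of the codimension $m$ rather than $d$. They also introduced invariance w.r.t. the addition of useless variables, and observed that some algorithms with a constant population have it, whereas covariance matrix adaptation does not.

Can such an algorithm also cope with very unequal weights? We show that, if it is rotation-invariant, the answer is governed by the ratio of the codimension to the population size.

**Notations.** $\mathcal E_{m,d}$ is the set of functions $f(x)=(x-x^*)^\top H(x-x^*)$ on $\mathbb R^d$, where $|x^*|\le1$ and $H$ is positive semidefinite, of rank at most $m\le d$, with largest eigenvalue 1. A point has precision $\epsilon$ if $f(x)\le\epsilon$, and $L=\log(1/\epsilon)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\mathrm{Gr}(M)=M^\top M$. A Gaussian vector or matrix has independent standard normal entries.

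**Algorithms with a bounded population.** An algorithm with *population* $\mu$ stores a matrix $P\in\mathbb R^{d\times\mu}$, initially zero, and an internal state $\omega$ of unlimited size. The columns of $P$ are all its vectors: parents, offspring, evolution paths and so on.

In each generation, the algorithm draws a new pair $(P',\omega')$ from a distribution depending measurably on $(P,\omega)$. It then evaluates or compares some columns of $P'$, making at least one query, and records the answers in $\omega'$. Its output is a stored column.

The algorithm is *rotation-invariant* if, for every orthogonal $R$, replacing $(P,\omega)$ by $(RP,\omega)$ replaces the law of $(P',\omega')$ by that of $(RP',\omega')$. Thus $\omega$ may contain all past fitness values and inner products, but not coordinates. The algorithm is *invariant w.r.t. useless variables* if the law of its sequence of fitness values is unchanged when useless variables are appended to $f$.

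**Runtimes.** For fixed $m$ and $\mu$, the rotation-invariant algorithms satisfy the following bounds.

- They need $\Omega(\min\{\sqrt d,\ (L/\log L)^{\lfloor m/(2\mu+2)\rfloor}\})$ evaluations in the worst case (Theorem 1).
- With population 7, $O(m^3d\log^2(d/\epsilon))$ comparisons suffice (Theorem 2).
- With population $\mu\ge7$ and small $\epsilon$, $L^{O(1+m/\mu)}$ comparisons suffice for every $d$ (Theorem 3).

Section 3 combines these results.

## 2 Theoretical analysis: impact of the population size on the required number of function evaluations

We review earlier work, then prove the lower bound (Section 2.1) and the upper bounds (Section 2.2).

On spheres of codimension $m$, [1] derives $\Omega(mL)$ comparisons from [2], and an upper bound of roughly $mL^2$ from [3]. Golovin et al. [4] also exploit a low latent dimension, at a cost proportional to the condition number. For unrestricted algorithms with exact values, quadratics in dimension $m$ require $\Theta(m^2)$ evaluations at high precision [5]. Interpolation on a random $m$-dimensional subspace attains this for every $d$. Any larger lower bound with exact values must therefore restrict the algorithm. Restricting symmetry and memory is classical in discrete black-box complexity [6, 7].

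The closest algorithms are the Big-Step-Little-Step methods of Kelner et al. [8]. They use few vectors and pay a logarithmic factor per cluster of eigenvalues, hence up to $m$ such factors. Theorem 3 pays for only $O(1+m/\mu)$ of them. The lower bound of [8] concerns deterministic first-order methods with no bound on the number of relevant variables.

Lower bounds under a limit on bits of memory are known for regression [9] and nonsmooth convex optimisation [10]. For feasibility problems with a separation oracle, high powers of $L$ appear in the algorithms of [11] and in the lower bounds of Yu and Blanchard [13]. Our nested time windows follow the layered scheme of Blanchard [12]. Those lower bounds use specially designed oracles. Here the function is one explicit quadratic and its values are exact.

### 2.1 Lower bound

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\mu,J\ge1$ and $q\ge2$ be integers, and put $m=(2\mu+2)J$ and $T=q^J$. Assume that*
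$$d\ge Cm\mu^2T^2,\qquad L\ge CqJ\log(\mu T).$$
*Then there is $f\in\mathcal E_{m,d}$ on which every rotation-invariant algorithm with population $\mu$, with probability at least $9/10$, stores no point of precision $\epsilon$ during its first $T$ generations.*

**Remarks.** The algorithm may use exact values. The function depends only on the first $m$ coordinates, its formula does not involve $d$, and the ratio of its extreme nonzero weights is at most $1/\epsilon$. Taking $q$ as large as allowed gives the bound announced in Section 1.

**Proof.** Put
$$\nu=\mu+1,\qquad K^2=120J\nu^2T,\qquad N=2K^2,\qquad \kappa=N^{2q+2}.$$
Split the first $m$ coordinates into $J$ blocks of size $2\nu$. A superscript $(j)$ selects the rows of block $j$. Let $x^*$ be a unit vector in block $J$, and let
$$f(x)=\sum_{j=1}^J\kappa^{1-j}\,|x^{(j)}-x^{*(j)}|^2 .$$
We shall see that recent mutations in block $j$ remain hidden until block $j-1$ has been contracted many times. Each block therefore multiplies the runtime by $q$.

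*Step 1: reduction to Gaussian mutations.* Write the population as $P_t=Q_tM_t$, where $Q_t$ has $\mu$ orthonormal columns. Take $Q_0$ within the useless coordinates.

By invariance, a generation can be simulated as follows. Run the transition with $Q_{t-1}$ replaced by a fixed orthonormal frame, and rotate the result back. The law of the result is invariant under the orthogonal maps fixing $Q_{t-1}$. We may therefore write
$$P_t=[Q_{t-1},F_t]\,Y_t .$$
Here $Y_t\in\mathbb R^{2\mu\times\mu}$ and the new internal state depend only on $M_{t-1}$, the old internal state and private randomness. The matrix $F_t$ is a fresh, uniformly random orthonormal $\mu$-frame orthogonal to $Q_{t-1}$.

Factor $Y_t=O_tM_t$, where $O_t$ has orthonormal columns, and set $Q_t=[Q_{t-1},F_t]O_t$. Fix the private randomness. Then $O_t$ and $M_t$ are functions of the fitness values seen before generation $t$.

Let $G_t$ be $\sqrt d$ times the first $m$ rows of $F_t$. We compare the $G_t$ with independent Gaussian matrices. By [14], for $m\le p-4$, the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt p$ in $\mathbb R^p$ are within total variation $2(m+3)/(p-m-3)$ of a Gaussian vector.

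Draw the columns of the $F_t$ one at a time. Each is uniform among the unit vectors orthogonal to some $l\le2\mu$ orthonormal vectors. Let $W$ be $\sqrt d$ times the first $m$ rows of those vectors. The new column of $G_t$ is within $O(m/d)$ of the centred normal law with covariance $(dI-WW^\top)/(d-l)$. By Pinsker's inequality, this law is within $O((\|W\|^2+\mu\sqrt m)/d)$ of the standard one.

When the earlier columns are Gaussian, $\mathbb E\|W\|^2\le m\mu T$. Summing over the $\mu T$ columns gives a total error $O(m\mu^2T^2/d)\le1/20$.

From now on, the $G_t$ are independent Gaussian matrices. Define $m\times\nu$ matrices by
$$U_0=[-x^*,0],\qquad U_t=[U_{t-1},G_t]\,\hat O_t,\qquad \hat O_t=\mathrm{diag}(1,O_t).$$
For every point $x$ stored at time $t$, the first $m$ coordinates of $x-x^*$ equal $U_ta$ for some $a$ with $a_1=1$. The fitness values at time $t$ are determined by the past and by the *observation*
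$$\sum_j\kappa^{1-j}\,\mathrm{Gr}[U^{(j)}_{t-1},G^{(j)}_t].$$
Hence $O_t$ is a function of earlier observations.

*Step 2: a weak block can be absorbed into a strong one.* If $\zeta$ is a $\nu\times\mu$ Gaussian matrix, then $\mathrm{Gr}(\zeta)$ has a Wishart law. Since $\nu=\mu+1$, its density is proportional to $e^{-\operatorname{tr}(\cdot)/2}$ on the positive definite cone. For $\Delta\succeq0$, it follows that
$$\Pr(\mathrm{Gr}(\zeta)\succeq\Delta)=e^{-\operatorname{tr}\Delta/2}.\tag{1}$$
Conditioning on this event gives the law of $\mathrm{Gr}(\zeta)+\Delta$. Adding $\Delta$ thus changes the law by at most $\operatorname{tr}\Delta/2$ in total variation.

For a $\nu\times\nu$ matrix $M\succeq0$, let $\mathcal W(M)$ be the law of $\mathrm{Gr}[U,G]$, where $U$ is any $2\nu\times\nu$ matrix with $\mathrm{Gr}(U)=M$ and $G$ is a $2\nu\times\mu$ Gaussian matrix.

**Claim A.** *Let $W\in\mathbb R^{\nu\times\nu}$ and $Z\in\mathbb R^{\nu\times\mu}$ be fixed, with $\mathrm{Gr}(W)\preceq\delta^2M$ and $\|Z\|\le\delta$. A sample of $\mathcal W(M)$ plus $\mathrm{Gr}[W,Z]$ is within total variation $\nu^2\delta^2$ of $\mathcal W(M+\mathrm{Gr}(W))$.*

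To see this, put $R=M^{1/2}$ and write $W=DR$, where $D$ has operator norm at most $\delta$. Take $U=\binom R0$ and $G=\binom\xi\zeta$, and put
$$S=(I+D^\top D)^{1/2},\qquad \xi'=S^{-1}(\xi+D^\top Z).$$
Decomposing $\binom\xi Z$ along the graph of $D$ and its orthogonal complement gives
$$\mathrm{Gr}[U,G]+\mathrm{Gr}[W,Z]=\mathrm{Gr}[SR,\xi']+\mathrm{diag}\big(0,\mathrm{Gr}(\zeta)+\Delta\big),$$
where $\Delta=(Z-D\xi)^\top(I+DD^\top)^{-1}(Z-D\xi)$.

Removing $\Delta$ costs at most $\frac12\mathbb E\operatorname{tr}\Delta\le\frac12(1+\mu\nu)\delta^2\le\nu^2\delta^2/2$.

The columns of $\xi'$ are independent and normal with covariance $S^{-2}$, and $\|\mathbb E\xi'\|\le\delta^2$. The Kullback–Leibler divergence of $\xi'$ from a Gaussian matrix is at most $\frac12(1+\mu\nu/2)\delta^4$. Replacing $\xi'$ by a Gaussian matrix therefore costs at most $\nu\delta^2/2$. Since $\mathrm{Gr}(SR)=M+\mathrm{Gr}(W)$, the claim follows.

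*Step 3: measuring contraction.* For $s\le t$, unrolling the recursion gives
$$U_t=U_sA_{s,t}+[G_{s+1},\dots,G_t]\,B_{s,t},$$
where $A_{s,t}$ and $B_{s,t}$ are functions of $O_{s+1},\dots,O_t$. The first column of $B_{s,t}$ is zero, so its rank is at most $\mu$.

For $\theta\le1$, let $\mathcal P_j(s,t,\theta)$ be the event that, for all $a\in\mathbb R^\nu$,
$$|U_t^{(j)}a|^2\ge\theta^2\big(|U_s^{(j)}A_{s,t}a|^2+|B_{s,t}a|^2\big).$$
These events can be chained: $\mathcal P_j(s,t,\theta)$ and $\mathcal P_j(t,u,\theta')$ imply $\mathcal P_j(s,u,\theta\theta')$. Indeed, $A_{s,u}=A_{s,t}A_{t,u}$ and $|B_{s,u}a|^2=|B_{s,t}A_{t,u}a|^2+|B_{t,u}a|^2$.

**Claim B.** *Given any history up to time $s$, the events $\mathcal P_j(s,t,1/N)$ hold for all $t\in[s,s+q^{j-1}]$, except with probability at most $p_j=6j\nu^2q^{j-1}/K^2$.*

*Step 4: proof of Claim B, by induction on $j$.* Put $n=q^{j-1}$. In block $j$, fix a $\nu$-dimensional subspace $\Pi$ orthogonal to the columns of $U_s^{(j)}$. Let $Z_t$ be the component of $G_t$ in $\Pi$. The component of $U_t$ in $\Pi$ is then
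$$W_t=[Z_{s+1},\dots,Z_t]\,B_{s,t}.$$
Let $\mathcal B$ be the event $\|[G^{(j)}_{s+1},\dots,G^{(j)}_{s+n}]\|\le K$. By Markov's inequality, it fails with probability at most $2\nu^2n/K^2$.

We first show that the $Z_t$ are almost independent of the coefficients $O_t$ in the window. For $j=1$ they are exactly independent, because $O_{s+1}$ is already determined.

For $j>1$, the observation sees block $j-1$ and $\Pi$ only through
$$\Theta_t=\mathrm{Gr}[U^{(j-1)}_{t-1},G^{(j-1)}_t]+\kappa^{-1}\mathrm{Gr}[W_{t-1},Z_t].$$
At time $t$, record $Z_t$, then the components of $G_t$ outside $\Pi$ and block $j-1$, then $\Theta_t$. These records determine the coefficients and the $W_t$. They also determine
$$\tilde M_t=\hat O_t^\top\Theta_t\hat O_t=\mathrm{Gr}(U_t^{(j-1)})+\kappa^{-1}\mathrm{Gr}(W_t),$$
and hence $\mathrm{Gr}(U_t^{(j-1)})$. Put $\tilde M_s=\mathrm{Gr}(U_s^{(j-1)})$.

Define a modified process by drawing $\Theta_t$ from $\mathcal W(\tilde M_{t-1})$ instead. In this process the $Z_t$ influence no observation, so they are independent of the coefficients.

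In the original process, apply the induction hypothesis to $q$ consecutive windows of length $q^{j-2}$, and chain the results. Except with probability $qp_{j-1}$, we get
$$|U_t^{(j-1)}a|\ge N^{-q}|B_{s,t}a|\quad\text{for all $a$ and all }t\in[s,s+n].$$
On $\mathcal B$ we also have $|W_ta|\le K|B_{s,t}a|$. Then Claim A applies at every time, to $\kappa^{-1/2}W_{t-1}$ and $\kappa^{-1/2}Z_t$, with $\delta=KN^q/\sqrt\kappa\le1/K$.

Couple the two processes one record at a time, as long as the hypotheses of Claim A hold. The records differ with probability at most $qp_{j-1}+3\nu^2n/K^2$.

Under independence, the restriction of $[Z_{s+1},\dots,Z_t]$ to a $\mu$-dimensional space containing the range of $B_{s,t}$ is a $\nu\times\mu$ Gaussian matrix. By (1), except with probability $n\mu/(2K^2)$,
$$|W_ta|\ge|B_{s,t}a|/K\quad\text{for all $a$ and all }t\in[s,s+n].$$
In the original process, this inequality and $\mathcal B$ therefore both hold, except with probability $qp_{j-1}+6\nu^2n/K^2=p_j$, where $p_0=0$. They imply
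$$|B_{s,t}a|\le K|U_t^{(j)}a|,\qquad |U_s^{(j)}A_{s,t}a|\le|U_t^{(j)}a|+K|B_{s,t}a|\le(1+K^2)|U_t^{(j)}a|.$$
As $1+K+K^2\le N$, Claim B is proved.

*Step 5: concluding.* Chain $q$ windows in block $J$. Except with probability $qp_J=1/20$, the event $\mathcal P_J(0,t,N^{-q})$ holds for every $t\le T$.

If $a_1=1$, then $U_0A_{0,t}a=-x^*$. Every stored point thus satisfies
$$f(x)\ge\kappa^{1-J}N^{-2q}>\kappa^{-J}.$$
Finally $J\log\kappa=O(qJ\log(\mu T))$, so $\kappa^{-J}\ge\epsilon$ if $C$ is large enough. Adding the error $1/20$ of Step 1 completes the proof. ∎

### 2.2 Upper bounds

Both algorithms receive $m$ and $\epsilon$ as inputs. They first draw and store a Gaussian vector $v$. With probability at least $0.98$, the number $\alpha=v^\top Hv$ lies in $[10^{-4},100m]$, and we assume this from now on.

Put $A=H/(10^4\alpha)$. Its eigenvalues lie in $[0,1]$, and $H\preceq10^6mA$.

**Lemma 1.** *Let $b\ge1+\log m$, let $x$ be a stored point with $f(x)\le e^{2b}$, and let $g$ be a fresh Gaussian vector. Using two test points and $O(b)$ comparisons, one can compute $g^\top A(x-x^*)$ within $e^{-b}$, except with probability $O(e^{-b})$.*

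**Proof.** We have $f(tv)=\alpha(t-t_0)^2+\beta$, with $0\le\beta\le1$ and $|t_0|\le100$. Comparing $f((t-1)v)$ with $f((t+1)v)$ locates $t_0$ by bisection.

If $1\le f(y)\le e^{O(b)}$, a second bisection solves $f(tv)=f(y)$ for $t\ge t_0$. This gives $(f(y)-\beta)/\alpha$ within $e^{-b}$. The two points $y=x\pm e^bg$ satisfy the required bounds, except with probability $O(e^{-b})$. Their fitness values differ by $4e^bg^\top H(x-x^*)$. ∎

The first upper bound shows that Theorem 1 needs its useless variables. It combines a Krylov method with the Kaczmarz iteration for learning a gradient, as used in [15].

**Theorem 2.** *For $\epsilon\le1/2$, there is a rotation-invariant comparison-based algorithm with population 7 which, on every $f\in\mathcal E_{m,d}$, reaches precision $\epsilon$ with probability at least $9/10$ after $O(m^3d\log^2(d/\epsilon))$ comparisons. The implied constant is universal.*

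**Proof.** Take $b=C'm\log(d/\epsilon)$, with $C'$ a large constant.

*Step 1: products by $A$.* Let $u$ be either $Ax^*$, or $Az$ for a stored $z$ with $|z|\le2$. Lemma 1, applied at $0$ and at $z$, estimates $g^\top u$. Starting from $y=0$, repeat
$$y\leftarrow y+(g^\top u-g^\top y)\,g/|g|^2$$
with fresh vectors $g$ and the estimated value of $g^\top u$.

Discard the exceptional events of Lemma 1 and the events $|g|<e^{-b/2}$. Each iteration then multiplies the mean squared error by at most $1-1/d$ and adds $O(e^{-b})$. After $\lceil db\rceil$ iterations, $|y-u|\le e^{-b/4}$, except with probability $O(db\,e^{-b/2})$.

*Step 2: choosing a polynomial.* Let $\theta=\epsilon/(10^7m)$, and let $p(t)=\prod(1-t/\lambda)$, where $\lambda$ runs over the eigenvalues of $A$ which are at least $\theta$. The point $x=x^*-p(A)x^*$ satisfies $(x-x^*)^\top A(x-x^*)\le\theta$. It has the form $\sum_{j=1}^mc_jz_j$, with $z_j=A^jx^*$ and $|c_j|\le(2/\theta)^m$.

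Up to an additive constant, this objective is a quadratic in the $c_j$ whose coefficients are given by the numbers $|z_j|^2$ and $z_j^\top z_{j+1}$. Compute $z_1,\dots,z_{m+1}$, keeping two at a time, and record these numbers. Minimise the estimated quadratic over $|c_j|\le(2/\theta)^m$. Then recompute the $z_j$ and accumulate $\sum c_jz_j$.

Errors in the $z_j$ add up at most linearly, because $A\preceq I$. For $C'$ large, the final objective is at most $2\theta$, so $f\le\epsilon$. The cost is $O(mdb^2)$. The stored vectors are $v$, $g$, two test points, two of the $z_j$ and the sum. ∎

**Theorem 3.** *There is a universal constant $C$ with the following property. For all $m\ge1$, $\mu\ge7$ and $\epsilon\le\epsilon_0(m)$, there is a comparison-based algorithm with population $\mu$, invariant w.r.t. rotations and useless variables, which reaches precision $\epsilon$ with probability at least $9/10$ after at most $L^{C(1+m/\mu)}$ comparisons, for every $d$ and every $f\in\mathcal E_{m,d}$.*

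**Remarks.** As in [8], a step along flat directions is followed by a recursive repair of the steep ones. To shorten the recursion, we treat about $\mu/2$ eigenvalues at once, however different their sizes. For this we move along the polar factor of a matrix of gradients, a direction known from spectral descent [16]. Recursive calls have no memory of their own. They work on small perturbations of occupied vectors, in the spirit of catalytic computation [17].

**Proof.** Here $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$, and $\tilde O(\cdot)$ also hides powers of $\log L$. *Negligible* means smaller than every fixed power of $1/L$. Put
$$k=\min\{m,\lfloor(\mu-5)/2\rfloor\},\quad n=L^{4m/k+4},\quad\rho=n^{-4},\quad\Gamma=L^{\log L},\quad\tau=\epsilon^4.$$
Thus $1/\Gamma$ is negligible, while $\log\Gamma=\tilde O(1)$.

*Step 1: three operations.* The algorithm stores points $x_1,\dots,x_k$, $k$ accumulators, $v$, $g$, two test points and a best point. This makes $2k+5\le\mu$ vectors.

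Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ list the $m$ largest eigenvalues of $A$ in decreasing order. Let $X\in\mathbb R^{m\times k}$ contain the coordinates of the $x_i-x^*$ along the corresponding eigenvectors. Define the regularised gradient matrix
$$D=\binom{\Lambda X}{\tau I_k}.$$
While $\|X\|\le1/\epsilon$, each of the following operations costs $O(n^8L^2)$ comparisons and fails with negligible probability.

- **Measure:** obtain $\Sigma$ with $(1-\rho)D^\top D\preceq\Sigma\preceq(1+\rho)D^\top D$.
- **Move** by a chosen $B\in\mathbb R^{k\times k}$: add $\Lambda XB$ to $X$, with an error of norm at most $\rho\|DB\|$.
- **Shake** by $\sigma$: add $\sigma$ times a Gaussian matrix to $X$.

Shaking needs no information. For the other two operations, draw Gaussian vectors $g\in\mathbb R^d$ and $\gamma\in\mathbb R^k$, and form $y_i=g^\top A(x_i-x^*)+\tau\gamma_i$. Use Lemma 1 with $b=6L$. Given $g$, its errors change the law of $y$ by $O(\epsilon^2)$ in total variation. As we draw only polynomially many samples in $L$, we may treat $y$ as exact.

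Then $y=D^\top h$, where $h\in\mathbb R^{m+k}$ is Gaussian. Over $\lceil L/\rho^2\rceil$ samples, the average of $hh^\top$ is within $\rho$ of $I$ in operator norm, except with negligible probability. Averaging $yy^\top$ implements Measure. Averaging $gy^\top B$ in the accumulators, and adding the result to the points, implements Move.

For any known invertible $F\in\mathbb R^{k\times k}$, the same operations are available with $XF$ and $DF$ in place of $X$ and $D$. We call this *working in the frame $F$*. A procedure uses the frame in which it is called.

*Step 2: two procedures.* Cut the list of eigenvalues into clusters wherever $\lambda_i>\Gamma^3\lambda_{i+1}$. Number the clusters whose largest eigenvalue is at least $\epsilon^2$ by $c=1,2,\dots$. Until Step 7, assume that their sizes are known, together with the powers of two $\hat\lambda_i\in[\lambda_i,2\lambda_i)$ for their members.

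Let $\ell_c$ be half the smallest $\hat\lambda_i$ of cluster $c$. Let $\lambda_c^+$ be the maximum of $\tau$ and all later eigenvalues. Then $\lambda_c^+\le2\ell_c/\Gamma^3$.

A subscript $\le c$ selects the rows of the first $c$ clusters. A subscript $>c$ selects all other rows, including the last $k$ rows in the case of $D$. We construct two procedures, which do nothing for $c=0$.

- $\mathrm{Descend}_c(s,w)$ requires $\|X_{\le c}\|\le s$, $\|D_{>c}\|\le w$ and $\lambda_c^+s/L^3\le w\le\ell_cs/\Gamma$. It ends with $\|D_{\le c}\|=O(w/L^2)$.
- $\mathrm{Clean}_c(s)$ requires $\|X_{\le c}\|\le s$ and $\|D_{>c}\|\le\ell_cs/\Gamma^2$. It ends with $|D_{\le c}a|=O(L^{-2})|Da|$ for all $a\in\mathbb R^k$.

Both use only the data of the first $c$ clusters, and both satisfy:
$$\text{each operation changes $X$ by $\tilde O(s)$, and $X_{>c}$ by $\tilde O(\rho s)$.}\tag{2}$$

We argue by induction on $c$ and, within a call, on time. We follow the run until an exceptional event occurs, or $n$ operations have been used, or $\|X\|$ exceeds $1/\epsilon$ in the original frame. Exceptional events will have probability $O(n^{-2})$ per operation. Steps 6 and 7 show that neither of the other two events can come first.

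By (2), a whole call changes $X_{>c}$ by $\tilde O(s/n^3)$. In particular, $\mathrm{Descend}_c(s,w)$ changes $D_{>c}$ by at most $w/L^2$.

*Step 3: Clean from Descend.* Put $w_0=\ell_cs/\Gamma^2$ and call $\mathrm{Descend}_c(s,w_0)$. Now $\|D\|\le2w_0$. Measure $\Sigma$, and repeat the following.

1. In the frame $F=\Sigma^{-1/2}$, call $\mathrm{Descend}_c(\Gamma w/\ell_c,w)$ with $w=2\sqrt k$.
2. Back in the caller's frame, measure $\Sigma'$. Stop if $\Sigma'\succeq\Sigma/2$. Otherwise replace $\Sigma$ by $\Sigma'$.

Before the call, the singular values of $DF$ are $1+O(\rho)$, so its requirements hold. Afterwards $\|D_{\le c}F\|=O(L^{-2})$, and $\Sigma'\preceq(1+O(L^{-2}))\Sigma$. If we stop, the singular values of $DF$ are at least $1/2$, which gives the required conclusion.

Otherwise $\det\Sigma'\le\frac23\det\Sigma$. In the original frame, $\det(D^\top D)$ lies between $\tau^{2k}$ and $e^{O(L)}$. Ratios of determinants do not depend on the frame, so there are $O(L)$ repetitions.

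It follows that $\|F^{-1}\|=O(w_0)$ throughout. In the caller's frame, each operation of the loop therefore changes $X$ by $\tilde O(\Gamma w_0/\ell_c)=\tilde O(s/\Gamma)$. This proves (2).

*Step 4: halving up to $k$ rows at once.* Suppose that cluster $c$ has at most $k$ members. Let $c'\ge0$ be least such that clusters $c'+1,\dots,c$ have $r\le k$ members in total. Let $E$ be the corresponding $r\times k$ block of $X$, and $\Lambda_E$ the corresponding block of $\Lambda$.

Assume that $\|X_{\le c}\|\le s$ initially, and that $\|D_{>c}\|\le2\ell_cs/\Gamma$ throughout. We show how to reach $\|X_{\le c}\|\le s/2$, respecting (2), with $\tilde O(1)$ operations and calls to $\mathrm{Clean}_{c'}$. Rescaling the frame, take $s=1$.

To *prepare* means to call $\mathrm{Clean}_{c'}(1)$, shake by $\rho$, call $\mathrm{Clean}_{c'}(\rho\log L)$, and measure $\Sigma$.

While $\|E\|\le2$, we have $\|D_{>c'}\|=O(\ell_{c'}/\Gamma^3)$ if $c'>0$. Each call therefore leaves $X_{\le c'}$ negligible. Both calls meet their requirements unless the Gaussian matrix has norm above $\frac12\log L$, which is exceptional. Preparing changes $E$ by $\tilde O(n^{-3})$.

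After the shake, each row of $E$ is at distance at least $\rho/n^2$ from the span of the others, except with probability $O(n^{-2})$. The second call changes $E$ by only $\tilde O(\rho/n^3)$. Hence all $r$ singular values of $E$ end up at least $n^{-7}$.

Let the columns of $V\in\mathbb R^{k\times r}$ be the top $r$ orthonormal eigenvectors of $\Sigma$, and let $S^2$ be the diagonal matrix of their eigenvalues. The diagonal entries of $S$ are at least $\ell_cn^{-7}/2$.

The columns of $DVS^{-1}$ are orthonormal up to $O(\rho)$. Its part $D_{\le c'}VS^{-1}$ is $O(L^{-2})$, and its part $D_{>c}VS^{-1}$ is negligible. The remaining square block
$$Q=\Lambda_EEVS^{-1}$$
therefore has singular values $1+o(1)$. If $\eta\le1$ and $Y\in[-1,1]^{r\times k}$, the move $B=\eta VS^{-1}Y$ adds $\eta QY+O(\rho)$ to $E$ and respects (2).

On the kernel of $E$ we have $|Da|=O(\ell_c/\Gamma)|a|$. The other $k-r$ eigenvalues of $\Sigma$ are thus $O(\ell_c^2/\Gamma^2)$, and so $\|E(I-VV^\top)\|=O(1/\Gamma)$. Writing $\operatorname{vol}E=\det(EE^\top)^{1/2}$, we get $|\det(EV)|=(1+o(1))\operatorname{vol}E$.

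A product of two positive definite matrices has positive eigenvalues. The arithmetic–geometric mean inequality gives
$$\langle E,QV^\top\rangle=\operatorname{tr}\big((EV)^\top\Lambda_E(EV)\,S^{-1}\big)\ge r\,|\det(EV)\det Q|^{1/r}\ge\tfrac12(\operatorname{vol}E)^{1/r}.\tag{3}$$
The final bound does not involve $\Lambda_E$. This is why the sizes of the eigenvalues do not matter.

Put $\theta=\log^2L$ and $\eta=\theta^{-2m}$. A *round* has two parts:

1. prepare, then move with a matrix $Y$ of independent random signs;
2. prepare again, then move with $-V^\top$ in place of $Y$.

Let $\Phi=\|E\|^2$. While $\Phi\le2$, a round changes it by $O(\eta)$. Suppose also that $\Phi\ge1/8$, and let $E_0$ and $Q_0$ be the matrices after the first preparation.

Some entry of $Q_0^{-1}E_0$ has size $\Omega(1)$. Consider an $r\times r$ minor of $Q_0^{-1}E_0+\eta Y$ containing that position. It is a multilinear polynomial in the signs, with a coefficient of size $\Omega(\eta^{r-1})$. Hence it has size $\Omega(\eta^{r-1})$ for some sign pattern $Y^*$.

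If $Y=Y^*$, then $\operatorname{vol}E=\Omega(\eta^{r-1})$ after the second preparation. By (3), the increase of $\Phi$ over the round is at most
$$2\eta\langle E_0,Q_0Y\rangle-\Omega(\eta^{2-1/m})\,\mathbf 1_{Y=Y^*}+O(\eta^2).$$
The first term has mean zero, $\Pr(Y=Y^*)=2^{-rk}$, and $\eta^{-1/m}=\theta^2$. In expectation, the round therefore multiplies $e^{\theta\Phi}$ by at most
$$1-\Omega(\theta^3\eta^2)+O(\theta^2\eta^2)\le1-\eta^2.$$

Let $u_t$ be the expectation of $e^{\theta\Phi}$ after $t$ rounds, counting zero if an exceptional event has occurred or if $\Phi$ exceeded 2 after an earlier round. Then
$$u_0\le e^\theta,\qquad u_{t+1}\le(1-\eta^2)u_t+2e^{\theta/8}.$$
Run $\lceil\eta^{-3}\rceil$ rounds. By Markov's inequality, except with negligible probability, $\Phi$ never exceeds 2 and ends below $1/5$. A final $\mathrm{Clean}_{c'}(1)$ gives $\|X_{\le c}\|\le1/2$.

*Step 5: Descend.* If cluster $c$ has at most $k$ members, apply Step 4 and halve $s$, for as long as $s\ge\Gamma w/\ell_c$. This takes $O(L)$ halvings. If the cluster is larger, skip this part.

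Now index the rows of cluster $c$ by $1,\dots,r$, and set $b_1=\dots=b_r=\sigma=s$. With large constants $C_1$ and then $C_2$, depending on $m$, repeat the following.

1. Let $W=\max_j2^{-j}\hat\lambda_jb_j$, attained at $j=i$.
2. Call $\mathrm{Descend}_{c-1}(\sigma,C_1(W+w))$. Stop if $W\le w/L^2$.
3. Move by $B=-I/\hat\lambda_i$. Set $\sigma=C_2(W+w)/\hat\lambda_i$. Replace each of $b_1,\dots,b_i$ by $b_i/2$.

The inequalities $b_1\le\dots\le b_r$ are preserved. We claim that row $j$ always has norm at most $(1+o(1))b_j$.

An exact move multiplies row $j$ by $1-\lambda_j/\hat\lambda_i$. This factor lies in $[0,1]$ for $j>i$, and in $[0,1/2]$ for $j=i$. For $j<i$, the choice of $i$ gives
$$|1-\lambda_j/\hat\lambda_i|\,b_j\le\hat\lambda_jb_j/\hat\lambda_i\le b_i/2.$$
Exact moves thus preserve the claim.

At a move, $\|D\|=O(W+w)$ and $W>w/L^2$. The new $\sigma$ therefore bounds both $\|DB\|$ and the new $\|X_{\le c-1}\|$. In terms of the old $b_i$, it satisfies $\sigma=\Omega(b_i)$, $\sigma=O(L^2b_i)$ and $\sigma=O(s)$.

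The error of the move and the following call change the rows of the cluster by $\tilde O(L^2b_i/n^3)$. Every new $b_j$ is at least $b_i/2$, so the relative error per iteration is $\tilde O(L^2/n^3)$. Over the $\tilde O(L)$ iterations counted below, this sums to $o(1)$, which proves the claim.

In each recursive call, the second argument bounds $\|D_{>c-1}\|$. It lies between $\Omega(\lambda_1\sigma/L^2)$ and $O(\lambda_1\sigma)$, where $\lambda_1$ is now the largest eigenvalue of cluster $c$. So the requirements of the call hold.

A move changes $X$ by $O(s)$, and $X_{>c}$ by $O(w/\ell_c+\rho s)=O(\rho s)$. This proves (2). When the loop stops, $\|D_{\le c}\|=O(w/L^2)$, as required.

It remains to count iterations. The vector $(b_r,\dots,b_1)$ decreases lexicographically, and its entries are $s$ times powers of two. The choice of $i$ ensures $b_1=\Omega(\Gamma^{-3m}b_r)$. Each value of $b_r$ thus lasts for $\tilde O(1)$ iterations. The loop stops once $\lambda_1b_r\le w/L^2$. So $b_r$ takes $O(L)$ values in general, and only $\tilde O(1)$ values if Step 4 was used.

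*Step 6: the budget.* For a cluster with more than $k$ members, put $c'=c-1$. Define $\pi(0)=0$ and $\pi(c)=\pi(c')+1$. Both $c'$ and $\pi(c)$ are nondecreasing in $c$. Two successive jumps $c\to c'\to c''$ pass over more than $k$ eigenvalues, so $\pi(c)\le2m/k+1$.

Let $N_c$ bound the number of operations of $\mathrm{Descend}_c$, with $N_0=1$. Then $\mathrm{Clean}_c$ uses $O(LN_c)$ operations. For both kinds of cluster,
$$N_c=\tilde O(N_{c-1}+L^2N_{c'}).$$
Hence $N_c=\tilde O(L^{2\pi(c)})$. Calling $\mathrm{Clean}_c$ once for each $c$ uses $\tilde O(L^{4m/k+3})$ operations, which is $o(n)$.

*Step 7: unknown eigenvalues.* A *trial* starts from independent Gaussian points $x_1,\dots,x_k$. With probability $1-o(1)$, every row of $X$ has norm between $1/L$ and $\log L$. The trial guesses the number of clusters. Then, for $c=1,2,\dots$, it measures $\Sigma$, guesses the size and the numbers $\hat\lambda_i$ of cluster $c$, and calls $\mathrm{Clean}_c(L)$. It is cut off after $n$ operations.

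Suppose that the guesses before stage $c$ were right. Then $X_{\le c-1}$ is negligible, the other rows have changed by $o(1/L)$, and $\|D_{\le c-1}\|=o(\|D\|)$. So $\sqrt{\operatorname{tr}\Sigma}$ is within a factor $L^2$ of the largest eigenvalue of cluster $c$. A cluster spans a ratio of at most $\Gamma^{3m}$, which leaves $\tilde O(1)$ possibilities for the guess.

If this guess is right too, the requirements of $\mathrm{Clean}_c(L)$ hold. By (2), $\|X\|=\tilde O(nL)<1/\epsilon$ throughout.

After the last cluster, $\|D\|=\tilde O(\epsilon^2)$ and $\|X\|=\tilde O(1)$, so $f(x_1)\le\epsilon$. With uniformly random guesses, a trial thus succeeds with probability at least $(\log L)^{-O(1)}$. Run $\lceil L\rceil$ trials and keep the best $x_1$. The overall success probability is at least $0.98-o(1)$.

The cost is $O(n^9L^3)$ comparisons. Since $k\ge\min\{m,\mu/8\}$, this is at most $L^{C(1+m/\mu)}$ for small $\epsilon$.

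Finally, every stored vector is a linear combination of Gaussian vectors, with coefficients determined by comparisons and private randomness, and $d$ is never used. This gives both invariances. ∎

## 3 Algorithms & the cost of their invariances

Section 3.1 combines the bounds. Section 3.2 discusses the algorithms to which they apply.

### 3.1 Combining the two invariances

**Corollary 1.** *Fix $m\ge1$ and $\mu\ge7$, and let $\epsilon\le\epsilon_0(m,\mu)$. Let $n^*$ be the least number of comparisons with which a rotation-invariant comparison-based algorithm with population $\mu$ reaches precision $\epsilon$, with probability at least $9/10$, on every $f\in\mathcal E_{m,d}$. For all $d\ge m$,*
$$\log n^*=\Theta\Big(\log L+\min\Big\{\log d,\ \frac m\mu\log L\Big\}\Big).$$
*If the algorithm must also be invariant w.r.t. useless variables, then, for all $d\ge m$,*
$$\log n^*=\Theta\big((1+m/\mu)\log L\big).$$
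*All implied constants are universal.*

**Proof.** Theorems 2 and 3 give the upper bounds.

The counting argument of [1, 2] gives $n^*=\Omega(L)$. Indeed, take $f(x)=(x_1-t)^2$ with $t$ uniform in $[0,1]$. For fixed randomness there are at most $3^{n^*}$ outputs, and each is good for a set of $t$ of measure at most $2\sqrt\epsilon$. This settles the case $m<2\mu+2$.

Otherwise $J=\lfloor m/(2\mu+2)\rfloor\ge m/(5\mu)$. Theorem 1 gives
$$n^*\ge c\min\{\sqrt d,(L/\log L)^J\},$$
with $c>0$ depending on $m$ and $\mu$. For small $\epsilon$, the term $\log L$ absorbs $\log c$.

If the algorithm is invariant w.r.t. useless variables, we can append as many of them as Theorem 1 requires without changing its performance. This removes the term $\sqrt d$. ∎

The gap is already exponential when $L$ is polynomial in $m$. Take $\mu=7$, $d=m$ a multiple of 16, and $L=Cm^2$ with $C$ large. Theorem 2 uses $O(m^8)$ comparisons. An algorithm with the same population and both invariances needs more than $2^{m/16}$ evaluations, by Theorem 1 with $q=2$.

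### 3.2 Algorithms covered by the lower bound

With a centred isotropic initialisation, the model includes:

- the (1+1)-ES;
- isotropic self-adaptation and cumulative step-size adaptation;
- differential evolution with $Cr=1$;
- limited-memory matrix adaptation [18].

Theorem 1 applies with any rotation-invariant rule for adapting their parameters.

Full covariance matrix adaptation stores at least $d$ vectors, so the bound says nothing about it. Coordinate-wise crossover and coordinate-wise step-sizes are outside the model. So is regenerating old mutations from stored seeds, unless these mutations are counted in $\mu$.

## 4 Conclusion

For rotation-invariant algorithms with a bounded population, the dimension-free runtimes of [1] extend from spheres to all ellipsoids, but the exponent of $\log(1/\epsilon)$ becomes $\Theta(1+m/\mu)$. A dimension-free bound $O(L)$, uniform over ellipsoids, is impossible once $m\ge4\mu+4$. A bound $O(L^2)$ is impossible once $m\ge6\mu+6$. A population proportional to the codimension is necessary and sufficient for keeping the exponent bounded as $\epsilon\to0$.

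**Further work.** (a) The constants in the two exponents are far apart, and the algorithm of Theorem 3 is not meant for practical use. (b) Corollary 1 fixes $m$ before letting $\epsilon$ decrease. Theorem 1 needs no such order, but we have no matching upper bound when $m$ grows with $L$. (c) The dependence on $d$ is determined only between $\sqrt d$ and roughly $d$. (d) We do not know whether coordinate-wise crossover, as used in practice, escapes the lower bound.
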